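\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\R{{\bf R}}
\def\X{{\cal X}}
\def\B{{\cal B}}
\def\o{\omega}
\def\O{\Omega}
\def\e{\varepsilon}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}
\title{On oscillation of processes with single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper counts the sign changes of real square integrable processes whose Fourier transforms are $O(e^{-Q(|\o|)})$, where $Q\ge0$ is nonincreasing. For every such $Q$, we give an explicit necessary and sufficient condition on a nondecreasing function $\varphi\ge1$ for the existence of a nonzero process with $O(\varphi(T))$ sign changes on $(0,T)$. It follows that all nonzero processes change sign infinitely often on each half-line exactly when $\int_0^1Q=\infty$, which is the Kolmogorov--Krein condition of predictability. In this case, the number of sign changes on $(0,T)$ grows faster than $\int_0^1\min(Q(\o),T\o)\,d\o$, and this rate cannot be improved. For the intervals $(-T,T)$, and for smooth convex $Q$ imposing a zero of infinite order, we find the optimal asymptotic lower bound with its exact constant.
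\end{abstract}

\section{Introduction}
We consider real continuous time processes in the deterministic setting, and ask how often a process must change sign if it has very little energy near the zero frequency. The following facts are known.
\begin{itemize}
\item By the Sturm--Hurwitz Theorem, a nonzero real periodic function without harmonics of order less than $m$ has at least $2m$ sign changes per period; see \cite{PS}, Problem III.184.
\item If the Fourier transform of a nonzero real $x\in L_2(\R)$ vanishes on $(-a,a)$, then $x$ has at least $(a/\pi-o(1))T$ sign changes on $(0,T)$. This was conjectured by Logan \cite{Lo} and proved, for a wider class of functions, by Eremenko and Novikov \cite{EN}. See \cite{BU,MP} for further results on spectrum gaps.
\item Ostrovskii and Ulanovskii \cite{OU} studied real measures whose Poisson integrals decay as $\exp(-cy^\alpha)$ with the height $y$. They obtained asymptotic bounds for the number of sign changes on both half-lines if $\alpha>1/2$, and on at least one of them if $\alpha\le1/2$. This is the closest earlier work.
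\item Dokuchaev \cite{D} constructed linear predictors for the classes $\X(q,c)$, $q>1$, of processes with Fourier transforms of order $\exp(-c|\o|^{-q})$. He asked whether these processes oscillate in a way similar to processes with a spectrum gap, and whether linear prediction is possible for $q=1$. These classes correspond to $\alpha=q/(q+1)$ in \cite{OU}.
\end{itemize}

Here we allow an arbitrary monotone rate $e^{-Q(|\o|)}$ of spectrum degeneracy at the origin. Theorem \ref{T1} describes, up to a constant factor, \emph{all} nondecreasing bounds that the number of sign changes of a nonzero process on $(0,T)$ can obey. It needs no regularity of $Q$ or of the bound. In particular, it gives the exact threshold for oscillation on a half-line, and the optimal counterpart of the Eremenko--Novikov bound for every $Q$ beyond this threshold. Theorem \ref{T2} gives the optimal lower bound on $(-T,T)$, including the constant, for smooth convex $Q$ imposing a zero of infinite order.

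The answer differs from the one for a spectrum gap, where the minimal number of sign changes has order $T$ however it is measured. For $\X(q,c)$ with $q>1$, there are three different rates. The smallest upper bound that one process can satisfy on all intervals $(0,T)$ is $T^{q/(q+1)}$. The best lower bound valid for all large $T$ is $T^{q/(q+1)}/\log T$ on $(-T,T)$, and only $T^{(q-1)/(q+1)}$ on $(0,T)$. The fact that these processes oscillate, and the exponent $q/(q+1)$, should be credited to \cite{OU}. To our knowledge, the general criterion, the threshold, and the optimal lower bounds are new.

Our lower bounds use the argument principle for the analytic signal, as in \cite{PS,EN}. We apply it after a change of variable fitted to $Q$, given by a typically real function. The matching examples come from an explicit construction and from a duality argument.

Section \ref{sD} introduces the notation, and Section \ref{sM} states the main results. Section \ref{sP} relates them to prediction. The proofs are in Section \ref{sPr}, and Section \ref{sC} lists some open questions.

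\section{Definitions and background}\label{sD}
For $x\in L_2(\R)$, we write $X(\o)=\int e^{-i\o t}x(t)\,dt$. We denote by $H^p$ the Hardy spaces in the upper half-plane; see \cite{Du}, Chapter 11. We recall the Paley--Wiener Theorem: a nonzero function $w\ge0$ from $L_2(\R)$ equals $|X|$ for some $x$ vanishing on a given half-line if and only if $\int(1+\o^2)^{-1}\log w(\o)\,d\o>-\infty$.

\begin{definition}
A profile is a nonincreasing function $Q:(0,\infty)\to[0,\infty)$. The class $\X_Q$ consists of all real $x\in L_2(\R)$ such that
\[
\|x\|_Q=\mathop{\rm ess\,sup}_{\o\in\R}|X(\o)|e^{Q(|\o|)}<\infty .
\]
For $Q(\o)=c\o^{-q}$ with $c,q>0$, we denote this class by $\X(q,c)$.
\end{definition}

\begin{definition}
The number $n_x(t_1,t_2)$ of sign changes of $x$ on $(t_1,t_2)$ is the least degree of a nonzero real polynomial $P$ such that $Px\ge0$ a.e.\ on $(t_1,t_2)$. It is infinite if there is no such polynomial.
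\end{definition}
This is the definition used in \cite{EN}. For continuous $x$, it gives the usual count.

For a profile $Q$ and $T>0$, set
\[
Q_T(\o)=\min(Q(\o),T\o),\qquad L(T)=\int_0^1Q_T(\o)\,d\o .
\]
The function $L$ increases to $\int_0^1Q$ as $T\to\infty$. Also, $L(T)\le T/2$, $L(4T)\le4L(T)$, and $L(T)=o(T)$. A comparable quantity appears in the work of Borichev, Kononova and Sodin \cite{BKS}. For sufficiently regular nonintegrable $Q$, it gives the order of $|\log e_T|$, where $e_T$ is the error of prediction from $T$ observations of a stationary sequence with spectral density $e^{-Q(|\o|)}$.

\section{The main results}\label{sM}
For a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$, define
\begin{equation}\label{B}
p_j=2^{-j}\varphi(4^j),\qquad B_0=1,\qquad B_{j+1}=B_j+\min(B_j,p_j),\qquad j\ge0 .
\end{equation}

\begin{theorem}\label{T1}
For any profile $Q$ and any nondecreasing $\varphi:[1,\infty)\to[1,\infty)$, the following statements are equivalent.
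\begin{itemize}
\item[(i)] There exists a nonzero $x\in\X_Q$ such that $n_x(0,T)=O(\varphi(T))$ as $T\to\infty$.
\item[(ii)] $L(4^j)=O(B_j^2)$ as $j\to\infty$.
\end{itemize}
If they hold, then $x$ in (i) can be chosen continuous.
\end{theorem}

The left side of (ii) depends only on $Q$, and the right side only on $\varphi$. The first consequence is the optimal lower bound for all large $T$.

\begin{corollary}\label{C1}
Let $Q$ be a profile with $\int_0^1Q=\infty$.
\begin{itemize}
\item[(i)] Every nonzero $x\in\X_Q$ satisfies $n_x(0,T)/L(T)\to\infty$ as $T\to\infty$.
\item[(ii)] If $\psi>0$ and $\limsup_{T\to\infty}\psi(T)/L(T)=\infty$, then $\liminf_{T\to\infty}n_x(0,T)/\psi(T)=0$ for some nonzero continuous $x\in\X_Q$.
\end{itemize}
\end{corollary}

For symmetric intervals, we need the functions
\begin{gather*}
\bar Q(b)=\frac1\pi\int_0^\pi Q\Big(\frac b{\sin\theta}\Big)d\theta,\qquad
V(T)=\inf_{b>0}\big(Tb+\bar Q(b)\big),\\
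N_0(T)=\frac{V(T)}{\log(2+T/V(T))},\qquad N(T)=\sup_{0<T'\le T}N_0(T').
\end{gather*}

\begin{theorem}\label{T2}
Let $Q$ be a convex, continuously differentiable profile with $Q(\o)/\log(1/\o)\to\infty$ as $\o\to0$. Then every nonzero $x\in\X_Q$ satisfies
\begin{equation}\label{two}
\liminf_{T\to\infty}\frac{n_x(-T,T)}{N(T)}\ge1 .
\end{equation}
Equality holds for some nonzero continuously differentiable $x\in\X_Q$.
\end{theorem}

\begin{example}\label{E}
The following holds for nonzero processes $x\in\X(q,c)$.
\begin{itemize}
\item[(i)] If $q=1$, then $n_x(0,T)/\log T\to\infty$. The bound $n_x(0,T)=O(\sqrt{T/\log T})$ holds for some $x$, and $O$ cannot be replaced by $o$.
\item[(ii)] If $q>1$, then $n_x(0,T)/T^{(q-1)/(q+1)}\to\infty$. The bound $n_x(0,T)=O(T^{q/(q+1)})$ holds for some $x$, and $O$ cannot be replaced by $o$.
\item[(iii)] For any $q>0$,
\[
\min_{x\ne0}\ \liminf_{T\to\infty}\frac{n_x(-T,T)\log T}{T^{q/(q+1)}}
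=\frac{(q+1)^2}{q}\Big(\frac{qc}\pi\int_0^\pi\sin^q\theta\,d\theta\Big)^{1/(q+1)} .
\]
\end{itemize}
The lower rates in (i) and (ii) are optimal in the sense of Corollary \ref{C1}(ii).
\end{example}

\section{On the link between oscillation and predictability}\label{sP}
We use the following version of the weak predictability from \cite{D}. The class $\X_Q$ is \emph{linearly predictable} if, for any $\e>0$ and any real $\kappa\in L_1(\R)\cap L_2(\R)$ vanishing for $t>0$, there is a real $\widehat\kappa\in L_1(\R)\cap L_2(\R)$ vanishing for $t<0$ such that
\[
\|\kappa*x-\widehat\kappa*x\|_{L_2(\R)}\le\e\|x\|_Q\qquad\hbox{for all }x\in\X_Q .
\]

\begin{corollary}\label{C2}
For any profile $Q$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\int_0^1Q=\infty$.
\item[(ii)] For every nonzero $x\in\X_Q$, both $n_x(0,T)$ and $n_x(-T,0)$ tend to infinity with $T$.
\item[(iii)] The class $\X_Q$ is linearly predictable.
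\end{itemize}
\end{corollary}

The equivalence of (i) and (iii) is a form of the classical Kolmogorov--Krein Theorem. It covers the case $q=1$ asked about in \cite{D}, although it does not give explicit kernels. The new statement is (ii). By the Paley--Wiener Theorem, a process from a predictable class $\X_Q$ is zero if its past is zero. Corollary \ref{C2} shows that it is already zero if its past has finitely many sign changes.

\section{Proofs}\label{sPr}
We write $z=t+iy$. The letter $C$ denotes positive constants that may change from line to line and do not depend on the running variables and indices. Let
\[
M(y)=\inf_{\o>0}\big(Q(\o)+\o y\big),\qquad y\ge0 .
\]
This function is nonnegative, nondecreasing and concave. Since $Q$ is monotone,
\begin{equation}\label{M}
M(y)\ge\min(Q(\o),\o y)\qquad\hbox{for all }\o>0 .
\end{equation}

We start with three lemmas. In the first two, $x\in\X_Q$ is nonzero and is scaled so that $\|x\|_{L_2}\le1$ and $\|x\|_Q\le1$. Set
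\[
F(z)=\frac1\pi\int_\R\frac{x(s)\,ds}{s-z}=\frac i\pi\int_0^\infty e^{i\o z}X(\o)\,d\o,\qquad y>0 .
\]
Then $F\not\equiv0$, $\Im F=x$ a.e.\ on $\R$, and
\begin{equation}\label{F}
|F(z)|\le(\pi y)^{-1/2},\qquad |F(z)|\le\frac{e^{-(1-\delta)M(y)}}{\pi\delta y},\qquad 0<\delta<1 .
\end{equation}
For $r\ge2$, let
\[
\O(r)=\inf\Big\{\frac{-\log|F(z)|}{y-1}:\ |z|\le r,\ y>1\Big\}.
\]
This function is finite, nonnegative and nonincreasing. It plays the role of the width of a spectrum gap visible at the time scale $r$.

A \emph{test map} is a function $\Psi(\zeta)=\sum_{n\ge0}a_n\zeta^n$, holomorphic in the unit disc, with real coefficients and with $\Im\Psi(\zeta)>0$ for $\Im\zeta>0$. Up to normalization, these are the typically real functions of Rogosinski; see \cite{Du2}, Chapter 2. A test map is strictly increasing on $(-1,1)$. We write $a=a_1$. We have $a_nr^n=\frac2\pi\int_0^\pi\Im\Psi(re^{i\theta})\sin n\theta\,d\theta$ for $n\ge1$, so $a>0$ and $|a_n|\le na$. Hence
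\begin{equation}\label{dist}
|\Psi(\zeta)-a_0|\le\frac{a|\zeta|}{(1-|\zeta|)^2}\quad(|\zeta|<1),\qquad
|\Psi'(\zeta)-a|\le\frac a3\quad(|\zeta|\le1/16).
\end{equation}

\begin{lemma}\label{L1}
Let $\Psi$ be a test map such that $\nu(s)=3+n_x(\Psi(-s),\Psi(s))$ is finite for $0<s<1$. Let $0<\rho\le1/32$, $R=a\rho\ge1$, and $|a_0|\le32R$. Then, with an absolute constant $C$,
\[
-\frac1\pi\int_0^\pi\log|F(\Psi(re^{i\theta}))|\,d\theta\le\int_\rho^r\frac{\nu(s)}s\,ds+C\big(1+R\,\O(32R)\big),\qquad \frac1{16}\le r<1 .
\]
\end{lemma}

{\it Proof of Lemma \ref{L1}}. \emph{Step 1: a point where $F$ is not too small.} Let $m$ be the minimum of $-\log|F|$ on the disc $|z-5iR|\le R$, attained at $z_0$. The Green function of the half-plane $y>1$ with the pole $5iR$ is
\[
G(z)=\frac12\log\Big(1+\frac{4(y-1)(5R-1)}{|z-5iR|^2}\Big).
\]
It does not exceed $\log11$ on the boundary of the disc. The function $-\log|F|$ is nonnegative and superharmonic for $y>1$, so $-\log|F|\ge m\min(1,G/\log11)$ there. For $|z|\le32R$, the right side is at least $C^{-1}m(y-1)/R$. Hence
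\begin{equation}\label{z0}
-\log|F(z_0)|\le CR\,\O(32R).
\end{equation}

\emph{Step 2: smoothing.} Fix $r'\in(r,1)$, and let $I=(\Psi(-r'),\Psi(r'))$. Let $P$ be a polynomial of least degree with $Px\ge0$ on $I$. Its zeros are simple and lie in $I$. The process $x$ cannot vanish a.e.\ between two consecutive zeros, since both could then be removed. Therefore $P$ has at most $\nu(s)-1$ zeros in $[\Psi(-s),\Psi(s)]$.

Let $0<\e<1/2$. Choose a polynomial $p$, positive on $I$, with $\|Pp-x\|_{L_2(I)}\le\e$. Replace $x$ by $Pp$ on $I$ in the Cauchy integral defining $F$. The new integral continues analytically across $I$, and its imaginary part on $I$ is $Pp$. Add a real constant of modulus at most $\e$ so that the resulting function $F_\e$ has no zeros on $I$. Then $|F_\e|\le1+y^{-1/2}$, and $F_\e\to F$ for $y>0$ as $\e\to0$.

\emph{Step 3: the argument principle.} Let $f=F_\e\circ\Psi$ and $J(s)=\frac1\pi\int_0^\pi\log|f(se^{i\theta})|\,d\theta$ for $s\le r$. The function $\Im f$ has at most $\nu(s)-1$ zeros on $[-s,s]$. So the increment of $\arg f$ along this segment is at most $\pi\nu(s)$. The function $J$ is continuous. Except for finitely many $s$, the increment of $\arg f$ along the upper semicircle of radius $s$ is $\pi sJ'(s)$. The sum of these two increments is nonnegative, so $sJ'(s)\ge-\nu(s)$. Thus
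\begin{equation}\label{J}
-J(r)\le\int_\rho^r\frac{\nu(s)}s\,ds+\min_{\rho\le s\le2\rho}(-J(s)).
\end{equation}

By (\ref{dist}), $\Psi$ maps the upper half of the disc $|\zeta|\le2\rho$ injectively into $\Pi=\{|t|\le35R,\ 0<y\le3R\}$, with $|\Psi'|\ge2a/3$. Averaging over $s$ shows that the minimum in (\ref{J}) is at most $CR^{-2}\iint_\Pi\log^-|F_\e|\,dt\,dy$.

Fix $y\in(0,3R]$. The function $F_\e$ is bounded by $1+y^{-1/2}$ above the line $\R+iy$. So $\log|F_\e(z_0)|$ does not exceed the Poisson integral of $\log|F_\e|$ over this line. The Poisson kernel is at least $1/(CR)$ for $|t|\le35R$. Hence
\[
\frac1R\int_{-35R}^{35R}\log^-|F_\e(t+iy)|\,dt\le C\big(y^{-1/2}-\log|F_\e(z_0)|\big).
\]
Integration in $y$ bounds the minimum in (\ref{J}) by $C(1+\log^-|F_\e(z_0)|)$.

Now let $\e\to0$. Fatou's lemma applies to the left side of (\ref{J}), because $\Im\Psi(re^{i\theta})$ is real analytic in $\theta$, and so its logarithm is integrable on $(0,\pi)$. Together with (\ref{z0}), this proves the lemma. $\Box$

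\medskip
For $a_0\in\R$ and a bounded measurable $\eta(\theta)\ge\sin\theta$ on $(0,\pi)$, set
\begin{equation}\label{Psi}
\Psi(\zeta)=a_0+\frac2\pi\int_0^\pi\frac{\zeta\sin\theta}{1-2\zeta\cos\theta+\zeta^2}\,\eta(\theta)\,d\theta .
\end{equation}
Then $\Im\Psi$ is the Poisson integral of the odd extension of $\eta$. So $\Psi$ is a test map, and
\begin{equation}\label{ends}
a=\frac2\pi\int_0^\pi\!\eta\sin\theta\,d\theta,\quad
\Psi(1-)=a_0+\frac1\pi\int_0^\pi\!\eta\cot\frac\theta2\,d\theta,\quad
\Psi(-1+)=a_0-\frac1\pi\int_0^\pi\!\eta\tan\frac\theta2\,d\theta .
\end{equation}
The choice $\eta=\sin\theta$ gives $\Psi=a_0+\zeta$.

\begin{lemma}\label{L2}
If the map (\ref{Psi}) satisfies the assumptions of Lemma \ref{L1}, then, for $0<\delta<1$,
\[
\frac{1-\delta}\pi\int_0^\pi M(\eta(\theta))\,d\theta\le\int_\rho^1\frac{\nu(s)}s\,ds+C\big(1+R\,\O(32R)\big)+\log\frac1\delta .
\]
\end{lemma}

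{\it Proof of Lemma \ref{L2}}. We have $\Im\Psi(re^{i\theta})\ge r\sin\theta$, and $\Im\Psi(re^{i\theta})\to\eta(\theta)$ a.e.\ as $r\to1$. Insert the second bound of (\ref{F}) into Lemma \ref{L1}, and apply Fatou's lemma. $\Box$

\medskip
The third lemma distributes a limited number of sign changes among the time scales $4^j$. In the construction below, about $2^ju_j$ sign changes are spent at the scale $4^j$, and $g_j$ is the loss caused by the spectrum constraint.

\begin{lemma}\label{L3}
Let $\varphi$, $p_j$ and $B_j$ be as in (\ref{B}). Suppose that $C_0\ge1$, $Z_j>0$, $g_j\ge0$, and that, for all $0\le l\le k$,
\begin{gather}
Z_{k+1}\le2Z_k,\qquad Z_k\le C_0\Big(Z_l+\sum_{j=l}^kp_j\Big),\label{Z}\\
\sum_{j\le k}g_j\le Z_k,\qquad\sum_{j\ge k}2^{-j}g_j\le2^{-k}Z_k .\label{g}
\end{gather}
Then there exist $\lambda>0$ and sequences $u_k$, $W_k$ such that $W_0=1$, $W_{k+1}=W_k+u_k-\lambda g_k$, and
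\begin{equation}\label{W}
0\le u_k\le W_k,\qquad\sum_{j\le k}2^ju_j\le\varphi(4^k),\qquad 2\lambda Z_k\le W_k\le B_k .
\end{equation}
\end{lemma}

{\it Proof of Lemma \ref{L3}}. Let $D=8C_0$ and $\lambda=[16C_0(Z_0+32D^2)]^{-1}$. At each step, take the largest $u_k$ allowed by the first two conditions in (\ref{W}). This is possible as long as $W_k>0$. Call $k$ \emph{tight} if the second condition is an equality. If $k$ is not tight, then $u_k=W_k$. Since $W_{k+1}\le W_k+\min(W_k,p_k)$, we have $W_k\le B_k$.

We prove $W_k\ge2\lambda Z_k$ by induction. Note that $W_0\ge3\lambda Z_0$. Assume the bound for all indices up to $k$, and set $U_j=1+u_0+\dots+u_{j-1}$. By (\ref{g}), $W_j\le U_j\le\frac32W_j$ for $j\le k$. So, for these $j$, we have $U_{j+1}\le2U_j$, and $U_{j+1}\ge\sqrt2\,U_j$ if $j$ is not tight.

Let $m\le k$ be the last tight index, with $m=-1$ if there is none. We claim that
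\begin{equation}\label{claim}
W_{m+1}\ge3\lambda Z_{m+1}.
\end{equation}
We may assume that $m\ge0$. Let $l$ be the largest index with $U_l\le U_m/D$, with $l=0$ if there is none. In both cases,
\[
U_m\le2DU_l,\qquad Z_l\le Z_0+\frac{U_m}{2\lambda D}.
\]
Hence the number $d$ of indices in $[l,m]$ that are not tight satisfies $2^d\le4D^2$. For a tight $j$, we have $p_j=\sum_{j'\le j}2^{j'-j}u_{j'}$. So the sum of $p_j$ over tight $j\le m$ is at most $2U_{m+1}\le4U_m$. Since $p_j\le2p_{j+1}$, comparison of each index with the next tight one gives
\[
\sum_{j=l}^mp_j\le2^{d+1}\cdot4U_m\le32D^2U_m .
\]
By (\ref{Z}) and $U_m\ge1$,
\[
Z_{m+1}\le2C_0\Big(\frac1{2\lambda D}+Z_0+32D^2\Big)U_m=\frac{U_m}{4\lambda}.
\]
As $W_{m+1}\ge U_m-\lambda Z_{m+1}$, this proves (\ref{claim}).

For $m<j\le k$, we have $W_{j+1}=2W_j-\lambda g_j$. By (\ref{g}), (\ref{claim}) and (\ref{Z}),
\[
\frac{W_{k+1}}{2^{k+1}}=\frac{W_{m+1}}{2^{m+1}}-\frac\lambda2\sum_{j=m+1}^k2^{-j}g_j
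\ge2\lambda\frac{Z_{m+1}}{2^{m+1}}\ge2\lambda\frac{Z_{k+1}}{2^{k+1}} .
\]
This closes the induction. $\Box$

\bigskip
{\it Proof of Theorem \ref{T1}: (i) implies (ii)}. Scale $x$ as above. Let $3\le l<k$, and set
\[
a=4^l,\qquad T=4^k,\qquad S=2^l\O(4^l)+\sum_{j=l}^kp_j .
\]
We use two test maps with $\Psi(0)=\Psi'(0)=a$, taking $\rho=1/32$. By (\ref{dist}), they satisfy $|\Psi(\zeta)|\le a(1-|\zeta|)^{-2}$. If $\Psi$ maps $(-r,r)$ into $(0,T)$, then
\[
\int_\rho^r\frac{\nu(s)}s\,ds\le C\sum_{j\ge1}2^{-j}\varphi\big(4^{\min(k,l+j)}\big)\le C2^l\sum_{j=l}^kp_j .
\]
Also, $1\le2^lp_l$. So the right side in Lemma \ref{L1} is at most $C2^lS$. If $r=1$, the same holds in Lemma \ref{L2} with $\delta=1/2$.

\emph{The first map.} Take $\Psi(\zeta)=a+\frac a2\big(\zeta+\zeta(1-\zeta)^{-2}\big)$ and $r=1-2^{l-k}\ge1/2$. This map is positive on $(-1,1)$, and $|\Psi|\le T$ for $|\zeta|\le r$. At $z=\Psi(re^{i\theta})$, $0<\theta<\pi$, we have $y\ge\sin\theta$. By (\ref{F}) and the definition of $\O$,
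\[
-\log|F(z)|\ge\O(T)(y-1)+\tfrac12\log\sin\theta .
\]
The mean of $y-1$ over $\theta$ is at least $\frac a\pi\frac r{1-r^2}-1\ge2^{l+k}/12$. So Lemma \ref{L1} gives
\begin{equation}\label{n1}
2^k\O(4^k)\le CS .
\end{equation}

\emph{The second map.} Suppose that $\beta>0$ satisfies
\begin{equation}\label{beta}
A:=\int_0^\beta Q_T(\o)\,d\o\ge a\beta^2/2 .
\end{equation}
Let $b=\sup\{\o\le\beta:Q(\o)\ge T\o\}>0$. Then $Q_T(\o)=T\o$ on $(0,b)$, and $Q_T\le Tb$ on $(0,\beta)$. In particular, $\int_{b/2}^\beta Q_T\ge3A/4$. Put $\gamma=a\beta^2/(8A)\le1/4$. Let
\[
\eta_0(\theta)=\gamma\,\frac{Q_T(\beta\theta)}{\beta\theta}\quad\hbox{for }\ \frac b{2\beta}<\theta<1,
\]
and let $\eta_0=0$ elsewhere. Then
\[
a':=\frac2\pi\int_0^\pi\eta_0\sin\theta\,d\theta\le\frac a{4\pi},\qquad
\frac1\pi\int_0^\pi\eta_0\tan\frac\theta2\,d\theta\le\frac{a'}2,
\]
\[
\frac1\pi\int_0^\pi\eta_0\cot\frac\theta2\,d\theta\le\frac{2\gamma}\pi\int_{b/2}^\beta\frac{Tb}{\o^2}\,d\o\le\frac T\pi .
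\]
Use (\ref{Psi}) with $a_0=a$ and $\eta=\eta_0+(a-a')\sin\theta$. By (\ref{ends}), we have $\Psi'(0)=a$, $\Psi(-1+)\ge0$, and $\Psi(1-)\le2a+T/\pi\le T$. By (\ref{M}),
\[
\int_0^\pi M(\eta)\,d\theta\ge\frac\gamma\beta\int_{b/2}^\beta Q_T\,d\o\ge\frac{3a\beta}{32}.
\]
So Lemma \ref{L2} gives $\beta\le C_12^{-l}S$, with $C_1$ independent of $l$, $k$ and $\beta$.

It follows that (\ref{beta}) fails for $\beta=2C_12^{-l}S$. Since $Q_a\le Q_T$, this forces $Q(\o)<a\o$ at some $\o<\beta$. Hence $Q_T=Q_a$ on $[\beta,\infty)$, and
\begin{equation}\label{n2}
L(4^k)\le L(4^l)+a\beta^2/2=L(4^l)+2C_1^2S^2 .
\end{equation}

Let $Z_j=1+2^j\O(4^j)+\sqrt{L(4^j)}$ for $j\ge3$, and $Z_j=Z_3$ for $j<3$. By (\ref{n1}), (\ref{n2}), the monotonicity of $\O$, and $L(4T)\le4L(T)$, this sequence satisfies (\ref{Z}). Lemma \ref{L3} with $g_j=0$ gives $Z_j=O(B_j)$, which implies (ii). $\Box$

\bigskip
{\it Proof of Theorem \ref{T1}: (ii) implies (i)}. Replacing $Q$ by $\max(Q-Q(1),0)$ changes neither $\X_Q$ nor condition (ii). So we assume that $Q=0$ on $[1,\infty)$.

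\emph{Step 1: the sequences.} Let $Z_j=C_0B_j$, with $C_0\ge1$ so large that $Z_j^2>32L(4^j)$ for all $j$. Then (\ref{Z}) holds, $Z_j$ is nondecreasing, and $\o_j=2^{-j}Z_j$ is nonincreasing. If $Q(\o)\ge T\o$, then $L(T)\ge T\o^2/2$. Therefore
\begin{equation}\label{cross}
Q(\o)<4^j\o\quad\hbox{for }\o\ge\o_j/4,\qquad\int_{\o_j/4}^\infty Q\,d\o\le L(4^j)\le Z_j^2 .
\end{equation}
Let us check (\ref{g}) for $g_j=2^{-j}Q(\o_j)/16$. For an integer $m$, consider the indices $j\le k$ with $2^m\le Z_j<2^{m+1}$, and let $l$ be the last of them. Over this group,
\[
\sum2^{-j}Q(\o_j)\le\sum2^{-j}Q(2^{m-j})\le2^{1-m}\int_{2^{m-l-1}}^\infty Q\,d\o\le8\cdot2^m
\]
by (\ref{cross}). Summation over $m$ gives the first inequality in (\ref{g}).

Next, consider the indices $j\ge k$ with $2^m\le\o_j<2^{m+1}$, and let $l$ be the first of them. By (\ref{cross}), $Q(\o_j)\le Q(2^m)\le4^l2^m$. So the sum of $4^{-j}Q(\o_j)$ over this group is at most $\frac432^m$. Summation over $m$ gives the second inequality in (\ref{g}).

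Take $\lambda$, $u_j$ and $W_j$ from Lemma \ref{L3}. Since $\lambda g_j\le W_j/2$, we have $W_j/2\le W_{j+1}\le2W_j$. The numbers
\[
\alpha_j=\log_4\Big(1+\frac{u_j}{W_j}\Big),\qquad\beta_j=\log_4\Big(1+\frac{\lambda g_j}{W_{j+1}}\Big)
\]
lie in $[0,1/2]$. Set $\sigma_j=\alpha_j(1-\beta_j)$ and $\tau_j=\beta_j(1-\alpha_j)$. Then $4^{\sigma_j-\tau_j}=W_{j+1}/W_j$.

\emph{Step 2: a function with large real part.} Choose a smooth $\chi\ge0$, supported in $[1,16]$, with $\sum_{j\in{\bf Z}}\chi(4^{-j}t)=1$ for $t>0$. Put $\sigma(t)=\sum_{j\ge0}\sigma_j\chi(4^{-j}t)$, and define $\tau(t)$ and $\beta(t)$ in the same way. Let
\[
h(z)=\int\chi(s)\Big(\frac1s-\frac1{s-z}\Big)ds .
\]
This function is holomorphic on the Riemann sphere outside $[1,16]$, with $h(0)=0$ and $h(\infty)=\log4$. Both $h$ and $h'$ have continuous limits on each side of the cut. In the closed upper half-plane, define
\[
H(z)=\sum_{j\ge0}\big[\sigma_jh(4^{-j}z)-\tau_jh(-4^{-j}z)\big],\qquad\Phi(z)=\sqrt z\,e^{H(z)} .
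\]
For $k\ge0$ and $4^k\le|z|\le4^{k+1}$, these properties of $h$ give $H(z)=\log W_k+O(1)$ and
\begin{equation}\label{size}
C^{-1}2^kW_k\le|\Phi(z)|\le C2^kW_k,\qquad|zH'(z)|\le C .
\end{equation}

The bounded harmonic function $\arg\Phi=\frac12\arg z+\Im H$ has the boundary values $-\pi\sigma(t)\le0$ for $t>0$, and $\pi/2-\pi\tau(|t|)\ge0$ for $t<0$. In both cases, their modulus is at most $\frac\pi2(1-\beta(|t|))$. In particular, $\Re\Phi\ge0$. The signs of the boundary values also give
\[
-\tfrac12(\pi-\arg z)\le\arg\Phi(z)\le\tfrac12\arg z .
\]
Let $k\ge3$ and $4^k\le|z|\le4^{k+1}$. The harmonic measure at $z$ of the set $\{4^{k-1}\le|t|\le4^{k+2}\}$ is at least $1/2$. Combining these facts, we obtain
\[
\frac\pi2-|\arg\Phi(z)|\ge C^{-1}\Big(\frac y{|z|}+\min_{k-3\le j\le k+2}\beta_j\Big).
\]
For these $j$, we have $\beta_j\ge\lambda g_j/(2W_{j+1})\ge C^{-1}2^{-k}Q(\o_{k-3})/W_k$. Also, $2^{-k}W_k\ge2\lambda\o_k\ge\lambda\o_{k-3}/4$. By (\ref{size}),
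\[
\Re\Phi(z)\ge C^{-1}\big(\o_{k-3}\,y+Q(\o_{k-3})\big)\ge C^{-1}M(y).
\]
So there is $K>0$ such that
\begin{equation}\label{RePhi}
K\,\Re\Phi(z)\ge2M(y)-2M(64)\qquad\hbox{for all }y>0 .
\end{equation}

\emph{Step 3: the phase.} For $t>0$, we have $\Im\Phi(t)=-|\Phi(t)|\sin\pi\sigma(t)$. This is zero for $t\le1$. On $[4^k,4^{k+1}]$, we have $\sigma(t)+t|\sigma'(t)|\le C(u_{k-1}+u_k)/W_k$, where $u_{-1}=0$. By (\ref{size}), the variation of $\Im\Phi$ on this segment is at most $C2^k(u_{k-1}+u_k)$. By (\ref{W}), the function
\[
\vartheta(t)=-K\,\Im\Phi(t)-2\arg(t+i)
\]
has variation at most $C\varphi(T)$ on $[0,T]$ for $T\ge1$.

A phase of small variation can still cross a fixed level many times, so we correct it. Cut $[0,\infty)$ at the points where the variation of $\vartheta$ on $[0,t]$ first reaches $1/2,1,3/2,\dots$. Let $\widetilde\vartheta$ be linear on each piece and equal to $\vartheta$ at its endpoints. If there is an unbounded piece, let $\widetilde\vartheta$ be constant on it. Put $\xi=\widetilde\vartheta-\vartheta$ for $t\ge0$, and $\xi=0$ for $t<0$. Then $\xi$ is locally Lipschitz and $|\xi|\le1/2$. The function
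\[
E(z)=\exp\Big\{\frac1\pi\int_\R\xi(s)\Big(\frac1{s-z}-\frac s{1+s^2}\Big)ds\Big\}
\]
is continuous for $y\ge0$, and $\arg E=\xi$ on $\R$. Since $|\arg E|\le1/2$, the function $|E|^2$ has the harmonic majorant $\Re(E^2)/\cos1$. Hence $E/(z+i)\in H^2$.

\emph{Step 4: the process.} Let $F_*=Ee^{-K\Phi}/(z+i)^2$, and let $x=\Im F_*$ on $\R$. By (\ref{RePhi}) and the Cauchy--Schwarz inequality, $F_*\in H^1\cap H^2$ and $\int|F_*(t+iy)|\,dt\le Ce^{-2M(y)}$ for $y>0$. So $x$ is nonzero, continuous, and belongs to $L_1(\R)\cap L_2(\R)$. For $\o,y>0$,
\[
2|X(\o)|=e^{\o y}\Big|\int F_*(t+iy)e^{-i\o t}dt\Big|\le Ce^{\o y-2M(y)} .
\]
If $Q(\o)>0$, take $y=Q(\o)/\o$ and use (\ref{M}). Since $X$ is bounded, this shows that $x\in\X_Q$.

Finally, $x=|F_*|\sin\widetilde\vartheta$ for $t>0$. This function changes sign at most once inside each piece, and at most $C\varphi(T)$ pieces meet $(0,T)$. Thus $n_x(0,T)\le C\varphi(T)$. $\Box$

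\bigskip
{\it Proof of Corollary \ref{C2}}. For $\varphi\equiv1$, we have $1\le B_j\le3$. By Theorem \ref{T1}, a nonzero $x\in\X_Q$ with bounded $n_x(0,T)$ exists exactly when $L$ is bounded. Since $\X_Q$ is invariant under time reversal, (i) and (ii) are equivalent.

Assume (i). Let $g\in L_2(e^{-2Q(|\o|)}d\o)$ be orthogonal in this space to the Fourier transforms of all kernels from $L_1\cap L_2$ vanishing for $t<0$. Then $ge^{-2Q}\in L_2(\R)$ is the Fourier transform of a function vanishing for $t>0$, and $\int_0^1\log|ge^{-2Q}|=-\infty$. So $g=0$, and these transforms are dense. Approximating the transform of $\kappa$ and taking the real part of the kernel, we get (iii) from the Plancherel identity.

If (i) fails, the Paley--Wiener Theorem gives a nonzero $x\in\X_Q$ vanishing for $t<0$ (take a real or an imaginary part if necessary). Then $\widehat\kappa*x=0$ for $t<0$ for every causal $\widehat\kappa$. However, the continuous function $\kappa*x$ is nonzero at $0$ for a suitable $\kappa$. So (iii) fails. $\Box$

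\bigskip
{\it Proof of Corollary \ref{C1}}. (i) We may assume that $\varphi(T)=1+n_x(0,T)$ is finite for all $T$. It tends to infinity by Corollary \ref{C2}, and $L(4^{k+1})=O(B_k^2)$ by Theorem \ref{T1}. The sequence $\o_j=2^{-j}B_j$ is nonincreasing, and $B_k\le2^l\o_l+2^{1-l}\varphi(4^k)$ for all $k,l\ge0$. Given $\Gamma\ge1$, choose $l=l(k)$ with $2^{l-1}<\Gamma\sqrt{\varphi(4^k)}\le2^l$. Then $l(k)\to\infty$ and
\[
B_k\le\big(2\Gamma\o_{l(k)}+2/\Gamma\big)\sqrt{\varphi(4^k)} .
\]
If $\o_j\to0$, this gives $B_k^2=o(\varphi(4^k))$, since $\Gamma$ is arbitrary. Otherwise, it gives $4^k=O(\varphi(4^k))$, and we use $L(T)=o(T)$. In both cases, $L(4^{k+1})=o(\varphi(4^k))$. This proves (i).

(ii) We construct $\varphi$ by induction. Suppose that $\varphi$ is defined on $[1,4^l]$, and that $B_j^2\ge L(4^j)$ for $j\le l+1$. This holds for $l=0$ with $\varphi(1)=1$. Let $\o=2^{-l-1}B_{l+1}$. Choose $T>4^l$ such that
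\[
\varphi(4^l)\le16L(T)/\o\le\psi(T)/(l+1).
\]
Let $4^{k-1}<T\le4^k$, and set $\varphi=16L(T)/\o$ on $(4^l,4^k]$. Consider $j=l+1,\dots,k$ in turn. As long as $p_j\ge B_j$, we have $B_{j+1}=2B_j$, and hence $B_{j+1}^2\ge L(4^{j+1})$. At the first $j$ with $p_j<B_j$, if there is one, we have $B_j=2^j\o$ and
\[
B_j^2>B_jp_j=16L(T)\ge L(4^{k+1}).
\]
So $B_j^2\ge L(4^j)$ for all $j\le k+1$, and we continue with $k$ in place of $l$. The resulting $\varphi$ satisfies $\liminf\varphi/\psi=0$, and Theorem \ref{T1} provides $x$. $\Box$

\bigskip
{\it Proof of Theorem \ref{T2}: the inequality}. By convexity, $\o|Q'(\o)|\le2Q(\o/2)$. This justifies the differentiations under the integral sign below. The infimum defining $V(T)$ is attained, and $b$ is a minimizer exactly when
\begin{equation}\label{crit}
T=-\bar Q'(b)=\frac1\pi\int_0^\pi\Big|Q'\Big(\frac b{\sin\theta}\Big)\Big|\frac{d\theta}{\sin\theta}
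=\frac2\pi\int_0^\infty\frac{|Q'(\sqrt{b^2+v^2})|}{\sqrt{b^2+v^2}}\,dv .
\end{equation}
From the definition, $V(T)=o(T)$, so $b\le V(T)/T\to0$. Also, $V(T)\ge\min\big(\sqrt T,\frac23Q(2/\sqrt T)\big)$. Hence
\begin{equation}\label{Vlog}
V(T)/\log T\to\infty,\qquad N_0(T)\to\infty,\qquad N_0(T)=o(V(T)).
\end{equation}

Scale $x$ as before, and assume that $n_x(-T,T)<\infty$. Let $\eta_0(\theta)=|Q'(b/\sin\theta)|$. By convexity, $M(\eta_0(\theta))=Q(b/\sin\theta)+b\eta_0(\theta)/\sin\theta$. So $\frac1\pi\int_0^\pi M(\eta_0)\,d\theta=V(T)$.

Fix $\delta\in(0,1)$, and let $T$ be large. Use (\ref{Psi}) with $a_0=0$ and $\eta=(1-\delta)\eta_0+\delta T\sin\theta$. By (\ref{ends}), (\ref{crit}) and the symmetry of $\eta$ about $\pi/2$, this map takes $(-1,1)$ onto $(-T,T)$, and $\delta T\le a\le2T$. Moreover, $M(\eta)\ge(1-\delta)M(\eta_0)$. Lemma \ref{L2} with $R=N_0(T)$ and $\rho=R/a$ gives
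\[
(1-\delta)^2V(T)\le\big(n_x(-T,T)+3\big)\log\frac{2T}{N_0(T)}+O(N_0(T)).
\]
The logarithm here is asymptotic to $\log(2+T/V(T))$. By (\ref{Vlog}), and since $\delta$ is arbitrary, $\liminf n_x(-T,T)/N_0(T)\ge1$. As $n_x(-T,T)$ is nondecreasing and $N_0(T)\to\infty$, this implies (\ref{two}). $\Box$

\bigskip
{\it Proof of Theorem \ref{T2}: the case of equality}. Let $w(\o)=e^{-Q(|\o|)}(1+\o^2)^{-2}$. Let ${\cal D}$ be the space of real processes whose Fourier transforms are smooth and compactly supported in $\R\setminus\{0\}$. Let $\B$ be its completion in the norm $\|x\|_\B=\sup|X|/w$. Then $\B\subset\X_Q$, and restriction from $\B$ to $C^1[-T,T]$ is continuous. By the Baire theorem and (\ref{two}), it suffices to show that, for each $\delta\in(0,1)$, the set
\[
{\cal U}_\delta=\{x\in\B:\ n_x(-T,T)\le(1+3\delta)N(T)\ \hbox{ for some }T\ge1/\delta\}
\]
has dense interior.

For real $f\in C^1[-T,T]$, let $[f]_T=\sup|\ell(f)|$. The supremum is over all continuous real linear functionals $\ell$ on $C^1[-T,T]$ with $|\ell(x)|\le\|x\|_\B$ on $\B$. By the Hahn--Banach theorem, if $[f]_T\le\e$, then $f$ is a limit in $C^1[-T,T]$ of processes with $\|x\|_\B\le\e$.

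For such an $\ell$, extended to complex functions, set $G(\zeta)=\ell(e^{i\zeta t})$. This function is entire, $G(-\o)=\overline{G(\o)}$ for real $\o$, and
\[
|G(\zeta)|\le C_\ell(1+|\zeta|)e^{T|\Im\zeta|},\qquad\int_0^\infty|G|w\,d\o\le\pi .
\]

\emph{Step 1: an auxiliary function.} For $b$ satisfying (\ref{crit}) and $\mu\ge0$, let
\[
\Lambda(\mu)=T\mu+\frac2\pi\int_0^{\pi/2}Q\Big(\sqrt{b^2+\mu^2\tan^2\theta}\Big)d\theta .
\]
Differentiating and substituting $v=\mu\tan\theta$, we obtain
\[
\Lambda'(\mu)=T-\frac2\pi\int_0^\infty\frac{|Q'(\sqrt{b^2+v^2})|}{\sqrt{b^2+v^2}}\,\frac{v^2}{\mu^2+v^2}\,dv .
\]
So $0\le\Lambda'\le T$ by (\ref{crit}). In particular, since $T/V(T)\le1/b$,
\begin{equation}\label{QV}
Q(b)=\Lambda(0)\le\Lambda(b)=V(T)\le N_0(T)\log(2+1/b).
\end{equation}

\emph{Step 2: a bound at low frequencies.} We claim that, for large $T$ and uniformly in $\ell$,
\begin{equation}\label{G}
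|G(\zeta)|\le CT^2e^{V(T)},\qquad0\le\zeta\le b .
\end{equation}
Let $b_1=b+1/T\le1$ and $\zeta^2=b_1^2-\mu^2$. Then $G(\zeta)G(-\zeta)e^{-2T\mu}$ is an entire function of $\mu$. It has polynomial growth for $\Re\mu\ge0$, because $|\Im\zeta|\le\Re\mu$ there. So its logarithmic modulus is at most the Poisson integral of its boundary values. For $\zeta\in[0,b]$, we have $\mu\in[1/T,b_1]$, and we get
\[
\log|G(\zeta)|\le T\mu+\int_0^\infty\log|G(\o)|\,dP(v),\qquad
\o=\sqrt{b_1^2+v^2},\quad dP(v)=\frac2\pi\frac{\mu\,dv}{\mu^2+v^2}.
\]
Write $|G|=(|G|wv/\o)\cdot(\o/v)(1+\o^2)^2\cdot e^{Q(\o)}$. Since $d\o=v\,dv/\o$, Jensen's inequality bounds the contribution of the first factor by $\log(2/\mu)$. The second factor contributes $\log(1+b_1/\mu)+4\log\big(\mu+\sqrt{1+b_1^2}\big)$. The third factor, together with $T\mu$, contributes at most $\Lambda(\mu)\le\Lambda(b_1)\le V(T)+1$. This proves (\ref{G}).

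\emph{Step 3: the approximation.} Fix a nonzero $x_0\in{\cal D}$, and choose $K\ge1$ so that its Fourier transform vanishes on $[-7/K,7/K]$. For large $T$, set
\[
k=\lceil(1+\delta)^2N(T)\rceil+1,\qquad R=Kk,
\]
\[
m(t)=\Big(\frac{\sin(2t/R)}{2t/R}\Big)^{2k+1},\qquad g(t)=\Re(1-it/R)^{-k},\qquad f=x_0m+k^{-2}g .
\]
We show that $[f-x_0]_T\to0$ as $T\to\infty$. The function $m$ is the characteristic function of a centered probability distribution on $[-6/K,6/K]$ whose variance tends to zero. Hence $\|x_0m-x_0\|_\B\to0$. It remains to show that $[g]_T=O(k)$.

We have $\ell(g)=\Re\int_0^\infty\gamma G\,d\o$, where $\gamma(\o)=R^k\o^{k-1}e^{-R\o}/(k-1)!$. The inequalities $s^ne^{-s}\le n!$ and $k^k\le e^{k-1}k!$ give
\[
(1+\o^2)^2\gamma(\o)\le CR,\qquad\gamma(\o)\le R(eK\o)^{k-1}.
\]
Fix $\o_0>0$ so small that $\bar Q'(\o_0)<0$ and $eK\o\le(2+1/\o)^{-1/(1+\delta)}$ for $\o\le\o_0$. Then
\[
\gamma(\o)\le R\,(2+1/\o)^{-(1+\delta)N(T)},\qquad0<\o\le\o_0 .
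\]
For $\o\le b$, this and (\ref{QV}) give $\gamma(\o)\le Re^{-(1+\delta)V(T)}$. Any $\o\in[b,\o_0]$ is a minimizer for $T'=-\bar Q'(\o)\in(0,T]$. Applying (\ref{QV}) to the pair $(T',\o)$, we get $\gamma(\o)\le Re^{-Q(\o)}$. Since $Q$ is bounded on $[\o_0,\infty)$, it follows that $\gamma\le CRw$ on $[b,\infty)$. By (\ref{G}) and (\ref{Vlog}),
\[
|\ell(g)|\le CR+CRT^2e^{-\delta V(T)}=O(k).
\]

\emph{Step 4: the zeros of $f$.} The function $f$ extends holomorphically to $|z|\le R/2$, where $|f(z)|\le Ce^{C|z|}$. At a fixed point where $x_0\ne0$, it stays away from zero as $T\to\infty$. By Jensen's formula, $f$ has $O(k^{2/3})$ zeros with $|t|\le k^{2/3}$, counting multiplicities.

For $|t|\ge k^{2/3}$, put $t=R\tan\theta$ with $|\theta|<\pi/2$. Then
\[
f=k^{-2}\cos^k\theta\,\big(\cos k\theta+r(\theta)\big),\qquad r=k^2x_0m\cos^{-k}\theta .
\]
The elementary inequality $|\sin2v|\le2|v|(1+v^2)^{-1/2}$ gives $|m(t)|+|m'(t)|\le C\cos^{2k}\theta$. Since $x_0$ is a Schwartz function,
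\[
|r(\theta)|+|r'(\theta)|\le Ck^3\cos^k\theta\le Ck^3\exp(-k^{1/3}/C)\to0
\]
uniformly in this range. So, for large $T$, the zeros of $\cos k\theta+r(\theta)$ lie in at most $k+2$ intervals on which $|\cos k\theta|<1/2$. The derivative of $\cos k\theta+r(\theta)$ does not vanish on these intervals. Altogether, $f$ has at most $k+O(k^{2/3})\le(1+3\delta)N(T)$ real zeros, counting multiplicities.

Given $\e>0$, fix $T\ge1/\delta$ so large that this count holds and $[f-x_0]_T<\e$. By (\ref{G}), $[1]_T<\infty$. Adding a small constant to $f$, we can therefore make all its zeros in $[-T,T]$ simple, while keeping both the count on $[-T,T]$ and the inequality $[f-x_0]_T<\e$. Then all functions in some $C^1[-T,T]$-neighbourhood of $f$ have at most $(1+3\delta)N(T)$ zeros. This neighbourhood contains some $x\in\B$ with $\|x-x_0\|_\B\le\e$. Such an $x$ is an interior point of ${\cal U}_\delta$. $\Box$

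\bigskip
{\it Proof of Example \ref{E}}. Direct integration gives $L(T)\sim\frac c2\log T$ for $q=1$, and $L(T)\asymp T^s$ for $q>1$, where $s=(q-1)/(q+1)$. So the lower rates and their optimality follow from Corollary \ref{C1}.

For $q=1$ and $\varphi(T)=\sqrt{T/\log(eT)}$, we have $p_j=(1+j\log4)^{-1/2}\le1$, and so $B_k\asymp\sqrt k$. For $q>1$ and $\varphi(T)=T^{q/(q+1)}$, we have $p_j=2^{sj}$, and $B_k\ge2^{sk}$ by induction. In both cases, Theorem \ref{T1} gives a process with $n_x(0,T)=O(\varphi(T))$. If $n_x(0,T)=o(\varphi(T))$, then the sequences (\ref{B}) built from $1+n_x(0,T)$ satisfy $B_k\le1+\sum_{j<k}p_j=o\big(\sqrt{L(4^k)}\big)$. This contradicts Theorem \ref{T1}.

Finally, $\bar Q(b)=\bar c\,b^{-q}$, where $\bar c=\frac c\pi\int_0^\pi\sin^q\theta\,d\theta$. Hence
\[
V(T)=\frac{q+1}q\,(q\bar c)^{1/(q+1)}T^{q/(q+1)},\qquad N(T)\sim\frac{(q+1)V(T)}{\log T}.
\]
So (iii) follows from Theorem \ref{T2}. $\Box$

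\section{Discussion and future research}\label{sC}
For a monotone rate of spectrum degeneracy at the origin, oscillation on a half-line and linear predictability have the same threshold, and the function $L$ determines how sparse the sign changes can be. Several questions remain.
\begin{enumerate}
\item Theorem \ref{T1} describes the bounds up to a constant factor. We have not determined the best constants in it, for example for the rate $\sqrt{T/\log T}$ in the class $\X(1,c)$.
\item Theorem \ref{T2} uses the convexity of $Q$. We do not know the exact asymptotic bound on symmetric intervals for general profiles.
\item Our results concern the number of sign changes. For a spectrum gap, finer information on their location is available \cite{MP}. It would be interesting to describe the possible sets of sign changes for $\X_Q$.
\end{enumerate}

\end{document}
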